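# Sharp Limits of Marginal Relaxation in Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse optimal transport (IOT) learns a matching cost from an observed $m\times n$ matching matrix. Li, Ye, Zhou and Zha (2019) proved a lower bound on its error and proposed to escape it by relaxing the marginal constraints to Wasserstein penalties. We determine how much any marginal penalty can improve the learned cost, even one chosen with knowledge of the true cost.

For unrestricted costs and positive data, relaxation lowers the squared Frobenius error by at most $7\sqrt{\log(em)\log(en)}$ times the squared spectral norm of the IOT error. For $m=n$ the logarithm is necessary. Under i.i.d. log-normal noise of any level it disappears, and the best relaxation removes a fraction $\Theta(1/m+1/n)$ of the expected squared error.

We also treat smooth, well-specified kernel models with $D$ parameters, identifiable to first order and fitted to $N\to\infty$ independent matches. A relaxation that estimates both cost and matching consistently lowers the asymptotic IOT risk $D/N$ by at most $O(m+n)/N$. It gains nothing to first order if its matching error is $o(N^{-1/4})$. Examples show that the order $m+n$ and the exponent $1/4$ are optimal, and that consistency of the matching is needed.

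## 1 Introduction

Records of who marries whom, or of who works where, carry information about the preferences of both sides of a market. Inverse optimal transport extracts this information by searching for a cost whose regularized transport plan resembles the observed matching. Noise in the observations then passes into the learned cost.

Li et al. (2019) quantified this effect when the model fits the data exactly. Take the logarithm of the ratio between the observed and true matchings, and remove its row and column means. Up to scale, the norm of the resulting matrix is a lower bound on the cost error of IOT. Their remedy, robust inverse optimal transport (RIOT), lets the fitted marginals leave the empirical ones at the price of a Wasserstein penalty. In a synthetic experiment it nearly halved the cost error.

Their lower bound does not cover RIOT, so one may ask how much more a better penalty could achieve. We answer this for all marginal penalties at once. A penalty may be nonconvex, may force the true marginals, and may depend on the true cost. The starting point is that IOT explains the data by scaling the Gibbs kernel with a matrix of rank one, while every relaxation uses a matrix of rank at most two. We measure what the extra rank is worth in three settings.

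- **Arbitrary errors, unrestricted costs.** For small errors, the best relaxation gains as much as deleting the top singular component of the IOT error. For errors of any size, it gains at most a logarithmic multiple of this (Theorem 5). The logarithm is attained in square markets (Proposition 10).
- **Random errors, unrestricted costs.** If the logarithmic noise is i.i.d. Gaussian with variance $\sigma^2$, the expected squared error of IOT is $\sigma^2(m-1)(n-1)$ in natural units. The best relaxation subtracts $\Theta(\sigma^2(m+n))$, uniformly in $\sigma$ (Theorem 7).
- **Kernel costs, large samples.** In a regular model with $D$ parameters, a consistent relaxation saves at most $O(m+n)$ of the $D$ degrees of freedom. One that keeps the usual $N^{-1/2}$ accuracy of the fitted matching saves none (Theorem 9).

Thus, for unrestricted costs and i.i.d. log-normal noise, the lower bound that motivated RIOT holds in expectation for RIOT itself, up to a factor $1-O(1/m+1/n)$. The results are informative for large markets or large samples. They do not contradict the experiment above, which used a $20\times20$ market, 80 parameters and strong noise.

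Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the bounds, Section 5 gives the examples, and Section 6 concludes. Three lemmas are proved in the appendices.

## 2 Related Work

Our question connects cost learning with two older subjects.

### 2.1 Inverse Optimal Transport

Dupuy et al. (2019) estimate a bilinear cost with the marginals held fixed, and Ma et al. (2020) give a convex formulation of the fixed-marginal problem. Chiu et al. (2022) describe the costs compatible with a given plan. Andrade et al. (2024, 2025) prove finite-sample recovery bounds, including for unbalanced transport, where marginal penalties belong to the forward model. Dong et al. (2026) study identifiability, stability and misspecification for costs that are linear in given features.

These works analyze particular estimators. We know of no earlier finite-noise bound on the improvement available to the whole class of marginal relaxations.

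### 2.2 Contingency Tables with Given Margins

It is classical that the maximum likelihood table with prescribed margins has entries $\hat\pi_{ij}/(x_i+y_j)$. Little and Wu (1991) discuss this formula and the sampling bias that it corrects. Proposition 3 restates it for costs.

It is also classical that margins and interactions are orthogonal parameters (Barndorff-Nielsen, 1978). Theorem 9(b) is a consequence of this orthogonality, with the $N^{-1/4}$ threshold familiar from Chernozhukov et al. (2018). Our main bounds concern larger changes of the marginals, where orthogonality no longer decides the matter and the cost can improve.

### 2.3 Monge and Low-Rank Matrices

The corrections that relaxation can make are Monge matrices with permuted rows and columns. We use the standard decomposition of Monge matrices into rectangles (Burkard et al., 1996). Hütter et al. (2020) obtain estimation rates for such matrices up to logarithmic factors. Beckermann and Townsend (2017) bound the singular values of Cauchy matrices in terms of the location of their nodes. We need bounds that are uniform in the nodes and that lose no logarithm to the unknown permutations.

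For kernel costs we count sign patterns of low-rank matrices, as Srebro et al. (2004) do, and convert the count into a covering bound through the usual relation between half-spaces and angles.

## 3 Background and Preliminaries

Throughout, $m,n\ge2$, and $c$ denotes a positive absolute constant that may change between occurrences. The product $\odot$ and all quotients, exponentials and logarithms of matrices are entrywise. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

### 3.1 Regularized Optimal Transport

For positive probability vectors $\mu,\nu$ and $\lambda>0$, let
$$
d_\lambda(C,\mu,\nu)=\min_{\pi\ge0,\ \pi\mathbf 1=\mu,\ \pi^T\mathbf 1=\nu}\ \langle\pi,C\rangle+\frac1\lambda\sum_{i,j}\pi_{ij}(\log\pi_{ij}-1).
$$
The minimizer $\pi^\lambda(C,\mu,\nu)$ is the unique positive matrix $\operatorname{diag}(a)e^{-\lambda C}\operatorname{diag}(b)$ with these marginals (Cuturi, 2013). It is smooth in $(C,\mu,\nu)$ by the implicit function theorem.

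A matrix $x\oplus y=(x_i+y_j)$ is called *additive*. Adding one to $C$ does not change the plan. Let $J$ be the orthogonal projection onto vectors with zero sum, in either dimension, and write $\overline M=JMJ$. We call $M$ *centered* if $M=\overline M$. As in Li et al. (2019), cost error is the Frobenius distance modulo additive matrices, $\|\overline{C-C_0}\|_F$.

For a positive matrix $\pi$, put $\langle S,T\rangle_\pi=\sum_{i,j}\pi_{ij}S_{ij}T_{ij}$. Let $\Pi_\pi$ be the orthogonal projection onto additive matrices in this inner product.

### 3.2 Marginal Relaxation

Let $\pi_0=\pi^\lambda(C_0,\mu_0,\nu_0)$ be the true matching. The observed matching $\hat\pi$ is a positive matrix of total mass one, with marginals $\hat\mu,\hat\nu$. A cost model is a differentiable map $A\mapsto C(A)$, such as the kernel model $f(U^TAV)$ built from user and item profiles. Set
$$
\mathcal L(A,\mu,\nu)=-\big\langle\hat\pi,\log\pi^\lambda(C(A),\mu,\nu)\big\rangle .
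$$
IOT minimizes $\mathcal L(A,\hat\mu,\hat\nu)$. A marginal relaxation minimizes $\mathcal L(A,\mu,\nu)+\Phi(\mu,\nu)$ over all three variables. RIOT is the case
$$
\Phi(\mu,\nu)=\delta\big(d_{\lambda_u}(C_u,\mu,\hat\mu)+d_{\lambda_v}(C_v,\nu,\hat\nu)\big),\qquad\delta>0 .
$$

**Definition 1.** A *relaxed fit* is a triple $(A,\mu,\nu)$ with $\mu,\nu$ positive and $\nabla_A\mathcal L(A,\mu,\nu)=0$. Its *matching* is $\pi^\lambda(C(A),\mu,\nu)$. It is an *IOT fit* if $(\mu,\nu)=(\hat\mu,\hat\nu)$.

Since $\Phi$ does not involve $A$, every local minimizer of finite value is a relaxed fit, whatever the penalty. This includes hard constraints and jointly learned ground costs $C_u,C_v$.

Let $\mathcal T_A$ be the sum of the range of $C'(A)$ and the space of additive matrices. The model is *unrestricted* if it contains every cost up to an additive matrix and $\mathcal T_A=\mathbb R^{m\times n}$ for all $A$. The linear kernel is unrestricted when the profiles on each side are linearly independent, for example under one-hot encoding.

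### 3.3 Covering Numbers

A random vector or matrix $W$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle W,v\rangle}\le e^{\sigma^2\langle v,v\rangle/2}$ for all $v$. Let $\mathcal N(\mathcal V,\varepsilon)$ be the least number of Euclidean balls of radius $\varepsilon$ that cover $\mathcal V$. We use three published results.

- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). If $\mathcal V$ lies in the unit ball, $W$ is $\sigma$-sub-Gaussian and $t\ge0$, then with probability at least $1-2e^{-t^2}$,
$$
\sup_{v\in\mathcal V}|\langle W,v\rangle|\le c\sigma\Big(\int_0^1\sqrt{\log\mathcal N(\mathcal V,\varepsilon)}\,d\varepsilon+1+t\Big).
$$
- **Warren's bound** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Any $k\ge d$ real polynomials of degree at most two in $d$ variables take at most $(16ek/d)^d$ sign patterns in $\{-,0,+\}^k$.
- **Haussler's bound** (Haussler, 1995). Consider a family of events with VC dimension at most $d$, in which any two members have symmetric difference of probability greater than $\varepsilon\in(0,1)$. It has at most $e(d+1)(2e/\varepsilon)^d$ members.

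## 4 Limits of Marginal Relaxation

We first identify the costs that a relaxation can produce. We then bound how close they can come to the true cost.

### 4.1 Relaxation as Rank-Two Scaling

**Proposition 2.** *Let $\pi=\pi^\lambda(C(A),\mu,\nu)$, $g=\Pi_\pi(\hat\pi/\pi)$ and $q=\pi\odot g$. Then*
$$
\langle\nabla_A\mathcal L,h\rangle=\lambda\langle\hat\pi-q,\ C'(A)h\rangle .\tag{1}
$$
*The triple $(A,\mu,\nu)$ is a relaxed fit if and only if $\hat\pi-q\perp\mathcal T_A$. The matrix $q\odot e^{\lambda C(A)}$ has rank at most two, and it has rank one if $(\mu,\nu)=(\hat\mu,\hat\nu)$.*

**Proof.** Put $T=C'(A)h$. The derivative of $\log\pi$ in direction $h$ is $-\lambda T$ plus an additive matrix. Because the marginals stay fixed, this derivative is $\pi$-orthogonal to all additive matrices. It therefore equals $-\lambda(T-\Pi_\pi T)$, and the derivative of $\mathcal L$ is
$$
\lambda\langle\hat\pi/\pi,\ T-\Pi_\pi T\rangle_\pi=\lambda\langle\hat\pi/\pi-g,\ T\rangle_\pi .
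$$
This is (1). By the definition of $g$, the matrix $\hat\pi-q$ is always orthogonal to additive matrices, which gives the equivalence.

Finally, $q\odot e^{\lambda C(A)}=\operatorname{diag}(a)\,g\,\operatorname{diag}(b)$, and additive matrices have rank at most two. If $\pi$ and $\hat\pi$ have the same marginals, then $g=\mathbf 1\mathbf 1^T$. ∎

Let $\mathcal R$ be the set of positive $m\times n$ matrices of rank at most two. Every $R\in\mathcal R$ can be written as
$$
R=\operatorname{diag}(a)(x\oplus y)\operatorname{diag}(b)\quad\text{with }a,b,x,y\text{ positive}.\tag{2}
$$
Indeed, the columns of $R$, normalized to sum to one, lie on a line, strictly between two positive vectors $p,p'$. Hence $R_{ij}=p_ib_j+p'_ib'_j=p'_ib_j(p_i/p'_i+b'_j/b_j)$ with $b,b'$ positive.

**Proposition 3.** *In an unrestricted model, the costs of relaxed fits are, up to additive matrices, exactly*
$$
\lambda^{-1}(\log R-\log\hat\pi),\qquad R\in\mathcal R .
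$$
*Each is the cost of a global minimizer of RIOT for suitable $C_u,C_v$, which need not be metrics.*

**Proof.** At a relaxed fit, Proposition 2 gives $\hat\pi=q$, so $\hat\pi\odot e^{\lambda C(A)}\in\mathcal R$.

Conversely, write $R$ as in (2). Scale $x,y$ by a common factor so that $\pi^*=\hat\pi/(x\oplus y)$ has mass one, and let $\mu^*,\nu^*$ be its marginals. Choose
$$
(C_u)_{ik}=x_i/\delta-\lambda_u^{-1}\log\mu_i^*,\qquad (C_v)_{jl}=y_j/\delta-\lambda_v^{-1}\log\nu_j^* .
$$
These costs are additive, so their regularized plans are products. Up to a constant, the RIOT objective at a matching $\pi$ is then
$$
\sum_{i,j}\big((x_i+y_j)\pi_{ij}-\hat\pi_{ij}\log\pi_{ij}\big)+\frac\delta{\lambda_u}\mathrm{KL}(\mu\|\mu^*)+\frac\delta{\lambda_v}\mathrm{KL}(\nu\|\nu^*).
$$
Every term is minimized at $\pi^*$. Its cost $-\lambda^{-1}\log\pi^*$ has the required form. ∎

Put $E=\overline{\log(\hat\pi/\pi_0)}$. In an unrestricted model, the IOT cost has error $\|E\|_F/\lambda$. This is the lower bound of Li et al. (2019, Section 4.3), written without a pseudoinverse. By Proposition 3,
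$$
\inf_{\text{relaxed fits}}\lambda^2\big\|\overline{C(A)-C_0}\big\|_F^2=\|E\|_F^2-\operatorname{Gain}(E),\tag{3}
$$
where
$$
\operatorname{Gain}(E)=\sup_{R\in\mathcal R}\Big(2\langle E,\overline{\log R}\rangle-\|\overline{\log R}\|_F^2\Big).
$$
So $\operatorname{Gain}(E)$ measures exactly how far relaxation can go below their bound.

### 4.2 Arbitrary Errors

A matrix is *Monge* if $M_{kl}-M_{k+1,l}-M_{k,l+1}+M_{k+1,l+1}\le0$ for all $k<m$ and $l<n$. Let $\mathcal B$ consist of the centered matrices of Frobenius norm at most one that become Monge after permuting rows and columns.

The function $\log(x+y)$ has a negative mixed derivative. Sorting $x$ and $y$ in (2) therefore makes $\overline{\log R}$ Monge. Maximizing $2t\langle E,M\rangle-t^2$ over $t$ gives
$$
\sqrt{\operatorname{Gain}(E)}\le\sup_{M\in\mathcal B}|\langle E,M\rangle| .\tag{4}
$$
A Monge matrix can have large rank, but its nuclear norm is comparable to that of a matrix of logarithmic rank. Write $\ell_{mn}=\sqrt{\log(em)\log(en)}$.

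**Lemma 4.** *Every $M\in\mathcal B$ satisfies $\|M\|_*^2\le7\ell_{mn}$.*

**Proof.** Given in Appendix A. ∎

**Theorem 5.** *For every centered $m\times n$ matrix $E$,*
$$
\operatorname{Gain}(E)\le7\ell_{mn}\|E\|_{\rm op}^2 .
$$
*If $\|E\|_F\le1/32$, then moreover*
$$
\big|\operatorname{Gain}(E)-\|E\|_{\rm op}^2\big|\le32\,\|E\|_F\|E\|_{\rm op}^2 .
$$

**Proof.** The first claim follows from (4), Lemma 4 and $|\langle E,M\rangle|\le\|E\|_{\rm op}\|M\|_*$.

For the second, write $s=\|E\|_{\rm op}$ and $\rho=\|E\|_F$. Let $E_1$ be a top singular component of $E$. Then $R=\mathbf 1\mathbf 1^T+E_1$ belongs to $\mathcal R$, and $\|\log R-E_1\|_F\le s^2$. This choice gains at least $s^2-2\rho s^2-s^4\ge(1-3\rho)s^2$.

Now let $M=\overline{\log R}$ be any correction with nonnegative gain, and put $t=\|M\|_F$, so that $t\le2\rho$. For a cell $(k,l)$ define
$$
X_{ij}=M_{ij}-M_{il}-M_{kj}+M_{kl}.
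$$
The four terms are orthogonal matrices, so the average of $\|X\|_F^2$ over $(k,l)$ is $4t^2$. Fix a cell with $\|X\|_F\le2t\le1$.

The matrix $e^X$ is a diagonal rescaling of $R$ whose row $k$ and column $l$ consist of ones. One step of Gaussian elimination shows that $e^X-\mathbf 1\mathbf 1^T$ has rank at most one. Since $M=\overline X$ and $\|e^X-\mathbf 1\mathbf 1^T-X\|_F\le4t^2$, the matrix $M$ is within $4t^2$ of a matrix of rank at most one. Hence
$$
\langle E,M\rangle\le s(t+4t^2)+4\rho t^2\le st+8\rho t^2 .
$$
The gain is at most $2st-(1-16\rho)t^2\le s^2/(1-16\rho)\le(1+32\rho)s^2$. ∎

In an unrestricted model, a relaxation can therefore remove a fixed fraction of the squared error only if the stable rank $\|E\|_F^2/\|E\|_{\rm op}^2$ is $O(\ell_{mn})$.

### 4.3 Random Errors

For Gaussian noise, Theorem 5 bounds the gain by a multiple of $\sigma^2(m+n)\ell_{mn}$. A union bound over the $m!\,n!$ orderings also loses a logarithm. The next lemma avoids this loss. The reason is that, to approximate a Monge matrix to fixed accuracy, one needs on average only a bounded number of bits about the position of each row and column.

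**Lemma 6.** $\displaystyle\int_0^1\sqrt{\log\mathcal N(\mathcal B,\varepsilon)}\,d\varepsilon\le c\sqrt{m+n}$.

**Proof.** Given in Appendix B. ∎

**Theorem 7.** *Suppose that $\log(\hat\pi/\pi_0)=F+W$ up to an additive matrix, where $F$ is deterministic and $W$ is $\sigma$-sub-Gaussian. With probability at least $1-2e^{-(m+n)}$,*
$$
\sqrt{\operatorname{Gain}(E)}\le\sqrt{7\ell_{mn}}\,\|\overline F\|_{\rm op}+c\sigma\sqrt{m+n}.
$$
*If $F=0$ and the entries of $W$ are independent centered Gaussians of variance $\sigma^2$, then $\mathbb E\|E\|_F^2=\sigma^2(m-1)(n-1)$ and*
$$
\sigma^2\big(\max(m,n)-1\big)\le\mathbb E\operatorname{Gain}(E)\le c\,\sigma^2(m+n).
$$

**Proof.** For $M\in\mathcal B$ we have $\langle E,M\rangle=\langle\overline F,M\rangle+\langle W,M\rangle$. In (4), bound the first term by Lemma 4. Bound the second by Lemma 6 and Dudley's inequality with $t=\sqrt{m+n}$. When $F=0$, integrating Dudley's tail bound gives the upper bound on the expectation.

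In the Gaussian case, $E/\sigma$ is a standard Gaussian in the space of centered matrices, which has dimension $(m-1)(n-1)$. Let $R$ have an arbitrary positive first row and ones elsewhere. Then $R\in\mathcal R$, and $\overline{\log R}$ ranges over a subspace of dimension $n-1$. Projecting $E$ onto this subspace gains $\sigma^2(n-1)$ in expectation. Using a column instead gains $\sigma^2(m-1)$. ∎

The first bound covers the noise used by Li et al. (2019), namely $\hat\pi\propto\pi_0+\sigma_0|G|$ with $G$ a standard Gaussian matrix. Each entry of $\log(1+\sigma_0|G|/\pi_0)$ is a Lipschitz function of its own Gaussian variable. By Gaussian concentration, we may take $F$ to be the mean of this matrix and $\sigma=\sigma_0/\min_{i,j}(\pi_0)_{ij}$.

### 4.4 Kernel Costs

A restricted model sees only a linear image of the rank-two scaling. The linear map may be badly conditioned, so we need a bound that does not depend on it.

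**Lemma 8.** *Let $Q$ be any linear map from $\mathbb R^{m\times n}$ to a Euclidean space, and let $G$ be a standard Gaussian in that space. Let $\mathcal V$ be the set of unit vectors of the form $QR$ with $\operatorname{rank}R\le2$. Then*
$$
\mathbb E\sup_{v\in\mathcal V}\langle G,v\rangle^2\le c(m+n).
$$

**Proof.** Given in Appendix C. ∎

Let $A\in\mathbb R^D$ and $C_0=C(A_0)$. Call the model *regular* if $C$ is twice continuously differentiable near $A_0$ and $C'(A_0)h$ is additive only for $h=0$. We weight the cost error by the true matching:
$$
\operatorname{err}(A)=\lambda\big\|(I-\Pi_{\pi_0})(C(A)-C_0)\big\|_{\pi_0}.
$$

**Theorem 9.** *Fix a regular model, and let $\hat\pi$ be the empirical distribution of $N$ independent draws from $\pi_0$. Let $A_N^{\rm IOT}$ come from IOT fits, and let $A_N$ come from any relaxed fits, with matchings $\pi_N$. Assume that $A_N^{\rm IOT}\to A_0$, $A_N\to A_0$ and $\pi_N\to\pi_0$ in probability. Then $N\operatorname{err}(A_N^{\rm IOT})^2$ converges in law to $\chi^2_D$, and the following hold.*

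*(a) There are variables $\Gamma_N\ge0$, not depending on the relaxation, such that*
$$
N\operatorname{err}(A_N)^2\ge N\operatorname{err}(A_N^{\rm IOT})^2-\Gamma_N-o_P(1).
$$
*They converge in law to a variable of mean at most $c(m+n)$. Moreover,*
$$
\liminf_{N\to\infty}N\,\mathbb E\operatorname{err}(A_N)^2\ge D-c(m+n).
$$

*(b) If $\|\pi_N-\pi_0\|_F=o_P(N^{-1/4})$, then $A_N-A_N^{\rm IOT}=o_P(N^{-1/2})$.*

**Proof.** The matrix $\hat\pi$ is positive with probability tending to one, and we work on this event. Orthogonality and distances refer to $\langle\cdot,\cdot\rangle_{\pi_0}$. Constants in $O(\cdot)$ may depend on the model, $\lambda$ and $\pi_0$.

Let $Q_A$ be the orthogonal projection onto the range of $(I-\Pi_{\pi_0})C'(A)$, and let $Q=Q_{A_0}$. These projections annihilate additive matrices. Consider a relaxed fit with parameter $A$ and matching $\pi$, and set
$$
\varepsilon=\|A-A_0\|,\qquad\tau=\|\pi-\pi_0\|_F+\|\hat\pi-\pi_0\|_F,
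$$
$$
\Delta=\lambda(C(A)-C_0),\qquad\xi=Q(\hat\pi/\pi_0).
$$
We may assume that $\varepsilon$ and $\tau$ are small. Regularity gives $Q_A-Q=O(\varepsilon)$ and
$$
\operatorname{err}(A)=\|Q\Delta\|_{\pi_0}+O(\varepsilon^2),\qquad\operatorname{err}(A)\asymp\varepsilon .
$$
The matrix $\log(\pi/\pi_0)+\Delta$ is additive, so $\varepsilon=O(\tau)$.

Take $g,q$ from Proposition 2. Both $g$ and $q/\pi_0$ equal $\mathbf 1\mathbf 1^T+O(\tau)$. That proposition gives $Q_A((\hat\pi-q)/\pi_0)=0$, and hence
$$
\xi=Q(q/\pi_0)+O(\varepsilon\tau).\tag{5}
$$

We expand $q/\pi_0$ in two ways. First, the matrix $R=(q/\pi_0)\odot e^\Delta$ is a diagonal rescaling of $g$, so its rank is at most two. Also $q/\pi_0=R-\Delta+O(\varepsilon\tau)$. Substituting in (5) gives $\xi-QR=-Q\Delta+O(\varepsilon\tau)$. With $\mathcal K=\{QR:\operatorname{rank}R\le2\}$, we obtain
$$
\operatorname{dist}(\xi,\mathcal K)\le(1+O(\tau))\operatorname{err}(A).\tag{6}
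$$
The remainder here is proportional to the cost error, so (6) applies however slowly $\tau$ tends to zero.

Second, $q/\pi_0=g+\log(\pi/\pi_0)+O(\tau^2)$. Substituting this in (5) gives
$$
Q\Delta=-\xi+O(\tau^2).\tag{7}
$$

By the central limit theorem, $\sqrt N\xi$ converges in law to a standard Gaussian on the $D$-dimensional range of $Q$. For an IOT fit, smoothness of the plan gives $\tau=O(\varepsilon+\|\hat\pi-\pi_0\|_F)$. Then (7) forces both $\varepsilon$ and $\tau$ to be $O_P(N^{-1/2})$. Thus $N\operatorname{err}(A_N^{\rm IOT})^2=N\|\xi\|_{\pi_0}^2+o_P(1)$, which proves the $\chi^2_D$ limit.

For (a), let $\mathcal V$ be the set of unit vectors in $\mathcal K$, and put $\Gamma_N=N\sup_{v\in\mathcal V}\langle\xi,v\rangle_{\pi_0}^2$. Since $\mathcal K$ is closed under scalar multiplication,
$$
N\operatorname{dist}(\xi,\mathcal K)^2=N\|\xi\|_{\pi_0}^2-\Gamma_N .
$$
Together with (6), this gives the first inequality. The continuous mapping theorem and Lemma 8 give the limit of $\Gamma_N$. Fatou's lemma for convergence in law gives the bound on the expectation.

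For (b), both fits satisfy (7) with remainder $o_P(N^{-1/2})$. Up to $O(\tau^2)$, the left side of (7) is a fixed injective linear function of $A-A_0$. Subtracting the two equations finishes the proof. ∎

## 5 Examples

The following constructions show where the bounds are attained and why Theorem 9 needs its consistency assumption.

### 5.1 The Logarithm Is Necessary

**Proposition 10.** *Let $m=n$, let $\pi_0$ be any positive matching, and let*
$$
\hat\pi_{ij}\propto(\pi_0)_{ij}\Big(1+\frac n{ij}\Big).
$$
*In an unrestricted model, some relaxation recovers $C_0$ up to an additive matrix, and*
$$
\operatorname{Gain}(E)=\|E\|_F^2\ge c\,(\log n)\,\|E\|_{\rm op}^2>0 .
$$

**Proof.** The matrix $R_{ij}=1+n/(ij)$ is positive and has rank exactly two. With $L=\log R$ we have $E=\overline L\ne0$, and Proposition 3 gives exact recovery.

Comparing a sum with an integral and integrating by parts,
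$$
\sum_j\frac{L_{ij}}{\sqrt j}\le\int_0^\infty\log\Big(1+\frac n{iy}\Big)\frac{dy}{\sqrt y}=2\sqrt{\frac ni}\int_0^\infty\frac{dy}{\sqrt y\,(1+y)}\le7\sqrt{\frac ni}.
$$
Since $L$ is symmetric and nonnegative, the Schur test yields $\|E\|_{\rm op}\le\|L\|_{\rm op}\le7\sqrt n$.

At least $n(\log n-1)$ pairs satisfy $ij\le n$, and each of them has $L_{ij}\ge\log2$. Centering one side lowers the squared Frobenius norm by at most the squared spectral norm. Hence
$$
\|E\|_F^2\ge(\log2)^2\,n(\log n-1)-98n .
$$
This proves the claim for large $n$. For the remaining $n$, use $\|E\|_F\ge\|E\|_{\rm op}$. ∎

### 5.2 The Order $m+n$ and the Exponent $1/4$ Are Attained

**Proposition 11.** *In Theorem 9, let $\pi_0$ be uniform and let $C(A)=A$ range over all centered matrices. There are consistent relaxed fits with $\|\pi_N-\pi_0\|_F=O_P(N^{-1/4})$ such that*
$$
N\big(\operatorname{err}(A_N^{\rm IOT})^2-\operatorname{err}(A_N)^2\big)\longrightarrow\|\overline G\|_{\rm op}^2\quad\text{in law},
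$$
*where $G$ is a standard Gaussian $m\times n$ matrix. The limit has mean at least $\max(m,n)-1$.*

**Proof.** Write a top singular component of $E$ as $zw^T$ with $\|z\|=\|w\|$. These norms are $O_P(N^{-1/4})$. Put
$$
x_i=\frac{1+z_i}{2(1-z_i)},\qquad y_j=\frac{1-w_j}{2(1+w_j)},\qquad\text{so that}\qquad x_i+y_j=\frac{1+z_iw_j}{(1-z_i)(1+w_j)} .
$$
The proof of Proposition 3 gives a relaxed fit with $R=\mathbf 1\mathbf 1^T+zw^T$ and matching proportional to $\hat\pi/(x\oplus y)$. This matching is $\pi_0+O_P(N^{-1/4})$.

By the proof of Theorem 5, the fit lowers $\operatorname{err}^2$ by $(1+o_P(1))\|E\|_{\rm op}^2/(mn)$. The central limit theorem shows that $\sqrt{N/(mn)}\,E$ converges in law to $\overline G$. In orthonormal bases, $\overline G$ is an $(m-1)\times(n-1)$ standard Gaussian matrix. Its spectral norm is at least the norm of any row or column. ∎

### 5.3 Consistency of the Matching Is Needed

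**Proposition 12.** *Let $m=n=2k\ge4$ and $0<\theta<1$. There is a regular linear-kernel model with $D=(k-1)^2$ and uniform $\pi_0$ that has relaxed fits with $A_N\to A_0$ and*
$$
N\operatorname{err}(A_N)^2\longrightarrow(1+\theta^2)^{-2}\chi_D^2\quad\text{in law}.
$$
*Their matchings do not converge to $\pi_0$.*

**Proof.** Let $C(A)=A$ range over the centered matrices supported on the upper left $k\times k$ block, and let $A_0=0$. This is a linear kernel with $k-1$ features on each side. The map $Q$ is the orthogonal projection onto this space.

Put $s_i=1$ for $i\le k$ and $s_i=-1$ otherwise. Fix the marginals $\mu_i=(1+\theta s_i)/n$ and $\nu_j=(1-\theta s_j)/n$. At $A=0$ and $\hat\pi=\pi_0$, the matrices of Proposition 2 are
$$
\pi=\mu\nu^T,\qquad g_{ij}=\frac1{n\mu_i}+\frac1{n\nu_j}-1,\qquad q_{ij}=\frac{1+\theta^2s_is_j}{n^2}.
$$
By (1), the gradient is $\lambda Q(\hat\pi-q)$. It vanishes at this point because $\pi_0-q$ is constant on the block.

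Now perturb $A$ and $\hat\pi$. Each $A$ in the model is $\pi$-orthogonal to additive matrices. The first-order change in $q$ is therefore $-\lambda q\odot A+\pi\odot\dot g$, with $\dot g$ additive. The second term is additive on the block, so $Q$ annihilates it. To first order,
$$
\nabla_A\mathcal L=\lambda Q(\hat\pi-\pi_0)+\lambda^2n^{-2}(1+\theta^2)A .
$$
The implicit function theorem gives local minimizers with $\lambda A_N=-\xi/(1+\theta^2)+O_P(N^{-1})$, where $\xi=Q(\hat\pi/\pi_0)$. The limit follows. The marginals of the fitted matchings are $\mu$ and $\nu$, which are not uniform. ∎

Here the wrong marginals shrink the estimate toward $A=0$, which happens to be the true value.

## 6 Conclusion

Relaxing the marginals in inverse optimal transport replaces a rank-one scaling by a rank-two scaling. For unrestricted costs, this removes at most a logarithmic multiple of the top squared singular value of the error, and a fraction $\Theta(1/m+1/n)$ of the expected squared error under i.i.d. log-normal noise. In regular kernel models with large samples, it saves $O(m+n)$ degrees of freedom as long as cost and matching are estimated consistently. In these settings, larger improvements must come from something other than the marginal penalty, such as structural assumptions on the cost or a model of the noise.

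Two questions remain. One is the exact leading constant in Theorem 7 at a fixed noise level. The other is a finite-sample version of Theorem 9 in which the numbers of types and features grow with $N$.

## Appendix A. Proof of Lemma 4

Permutations preserve both norms, so assume that $M$ is centered and Monge. For $1\le k<m$, let $h_k\in\mathbb R^m$ be the indicator of $\{1,\dots,k\}$, and put
$$
p_k=\frac{Jh_k}{\|Jh_k\|},\qquad\alpha_k=\log\frac k{m-k}\in[-\log m,\log m].
$$
For $k\le k'$ we have $h_k^TJh_{k'}=k(m-k')/m$. It follows that
$$
\langle p_k,p_{k'}\rangle=e^{-|\alpha_k-\alpha_{k'}|/2}.\tag{8}
$$
A tilde will denote the corresponding object in dimension $n$.

The matrix $h_k\tilde h_l^T$ has mixed difference one at $(k,l)$ and zero elsewhere. A matrix whose mixed differences all vanish is additive. Therefore there are weights $w_{kl}\ge0$ with
$$
M=-\sum_{k,l}w_{kl}\,p_k\tilde p_l^T,\qquad
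\|M\|_F^2=\sum_{k,l,k',l'}w_{kl}w_{k'l'}\langle p_k,p_{k'}\rangle\langle\tilde p_l,\tilde p_{l'}\rangle .\tag{9}
$$
All terms of the last sum are nonnegative.

We factor $M$ by fractional integration. For $\theta>0$, let $\psi_\theta(t)=t^{\theta-1}e^{-t/2}/\Gamma(\theta)$ for $t>0$, and $\psi_\theta(t)=0$ otherwise. Its Fourier transform is $(1/2+i\omega)^{-\theta}$, so $\psi_{1/3}*\psi_{2/3}=\psi_1$. In $L^2(\mathbb R)$, put
$$
a_k=\psi_1(\cdot-\alpha_k),\qquad\phi_k=\psi_{2/3}(\cdot-\alpha_k),\qquad
\gamma=\|\psi_{2/3}\|^2=\frac{\Gamma(1/3)}{\Gamma(2/3)^2}=1.46\ldots
$$
The functions $a_k$ have Gram matrix (8). Hence $M$ has the same nonzero singular values as the operator $\sum w_{kl}\,a_k\otimes\tilde a_l$.

For $t>0$ and $u\ge0$ we have $\psi_{2/3}(t+u)\le e^{-u/2}\psi_{2/3}(t)$. Thus $0\le\langle\phi_k,\phi_{k'}\rangle\le\gamma\langle p_k,p_{k'}\rangle$. Comparing term by term with (9), the operator $Y=\sum w_{kl}\,\phi_k\otimes\tilde\phi_l$ has Hilbert–Schmidt norm
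$$
\|Y\|_{\rm HS}\le\gamma\|M\|_F\le\gamma .
$$

Let $T$ be convolution with $\psi_{1/3}$. Let $P$ be the orthogonal projection onto the sum of $L^2[-\log m,\log m]$ and the line spanned by the unit vector $\psi_1(\cdot-\log m)$. This space contains every $a_k$, so $X=PT$ satisfies $X\phi_k=a_k$.

The operator $TT^*$ has Fourier multiplier $|1/2+i\omega|^{-2/3}$. Its operator norm is $2^{2/3}$, and by Plancherel's theorem its convolution kernel has squared $L^2$ norm $\gamma$. Splitting $P$ into its two orthogonal parts bounds the Schatten 4-norm of $X$:
$$
\|X\|_4^4=\|PTT^*P\|_{\rm HS}^2\le\|TT^*P\|_{\rm HS}^2\le2\gamma\log m+2^{4/3}\le2\gamma\log(em).
$$
Finally, $\sum w_{kl}\,a_k\otimes\tilde a_l=XY\tilde X^*$. Hölder's inequality for Schatten norms gives
$$
\|M\|_*^2\le\|X\|_4^2\,\|Y\|_{\rm HS}^2\,\|\tilde X\|_4^2\le2\gamma^3\ell_{mn}\le7\ell_{mn}.\qquad∎
$$

## Appendix B. Proof of Lemma 6

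We keep the notation of Appendix A. Fix an integer $r\ge1$, put $\varepsilon=2^{-r/2}$, and first let $M\in\mathcal B$ be Monge.

**Block approximation.** For a row $i$, let $d_i=\min(i,m+1-i)$, and call $\kappa_i=\lfloor\log_2d_i\rfloor$ its scale. Give the row the label
$$
\Big(\mathbf 1\{i\le m/2\},\ \ \kappa_i,\ \ \big\lfloor2^{r+1}(2^{-\kappa_i}d_i-1)\big\rfloor\Big).
$$
Rows with the same label form an interval, which we call a block. A block containing $i$ is a singleton or has size at most $2^{-r-1}d_i$. Let $B$ be the orthogonal projection that averages over blocks.

For $k\le k'$, the number $h_k^T(I-B)h_{k'}$ vanishes unless $s<k\le k'<t$ for some block $\{s+1,\dots,t\}$. In that case it equals $(k-s)(t-k')/b$, where $b=t-s$. Its ratio to $h_k^TJh_{k'}$ is
$$
\frac{k-s}k\cdot\frac{t-k'}{m-k'}\cdot\frac mb\le\frac{bm}{t(m-s)}\le\frac bt+\frac b{m-s}\le2^{-r}.
$$
The last step uses $t\ge d_i$ and $m-s\ge d_i$ for any $i$ in the block.

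Thus $0\le p_k^T(I-B)p_{k'}\le\varepsilon^2\langle p_k,p_{k'}\rangle$. Comparing with (9) gives $\|(I-B)M\|_F\le\varepsilon$. The same argument applies to columns, so
$$
\|M-BM\tilde B\|_F\le2\varepsilon .\tag{10}
$$

**Counting orderings.** Let $K=\lfloor\log_2m\rfloor$, and give each label of scale $\kappa$ the weight $2^{\kappa-K-r-3}$. There are at most $2^{r+2}$ labels of each scale, so these weights sum to at most one. Give a sequence of $m$ labels the product of their weights. The weights of all such sequences also sum to at most one.

All rearrangements of our label sequence have the same weight, so their number is at most its reciprocal. At most $2^{\kappa+1}$ rows have scale $\kappa$, and hence
$$
\sum_i(K-\kappa_i)\le\sum_{j\ge0}j\,2^{K-j+1}\le4m .
$$
There are therefore at most $2^{(r+7)m}$ rearrangements. The entries of $Bp_k$ depend only on the row label. So a rearrangement determines the permuted versions of all the vectors $Bp_k$.

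**Counting coefficients.** Divide $[-\log m,\log m]$ into at most $\log(em)$ intervals of length at most two, and do likewise for $n$. This groups the pairs $(\alpha_k,\tilde\alpha_l)$ into at most $\ell_{mn}^2$ cells. Within a cell, the product of inner products in (9) is at least $e^{-2}$. Keeping only these terms and applying Cauchy–Schwarz gives $\sum w_{kl}\le\beta$, where $\beta=e\,\ell_{mn}$.

Consequently $BM\tilde B$ is a convex combination of zero and the matrices $-\beta(Bp_k)(\tilde B\tilde p_l)^T$. These are at most $mn$ matrices, each of norm at most $\beta$. We use Maurey's sampling argument (Pisier, 1981). Draw $\lceil\beta^2/\varepsilon^2\rceil$ of them independently according to the convex weights. Their average has mean $BM\tilde B$ and mean squared error at most $\varepsilon^2$. Hence some such average is within $\varepsilon$ of $BM\tilde B$.

**The entropy integral.** Combining (10) with the two counts, and now allowing all permutations,
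$$
\log\mathcal N(\mathcal B,3\varepsilon)\le(r+7)(m+n)\log2+\lceil\beta^2/\varepsilon^2\rceil\log(mn).
$$
Since $r$ is arbitrary, for all $0<\varepsilon\le1$ we obtain
$$
\sqrt{\log\mathcal N(\mathcal B,\varepsilon)}\le c\sqrt{(m+n)\log(2/\varepsilon)}+c\,\varepsilon^{-1}\log^{3/2}(mn).
$$
The integral over $[1/(mn),1]$ is at most $c\sqrt{m+n}+c\log^{5/2}(mn)$, which is $O(\sqrt{m+n})$. On $(0,1/(mn))$, the volume bound $\log\mathcal N(\mathcal B,\varepsilon)\le mn\log(3/\varepsilon)$ contributes at most an absolute constant. ∎

## Appendix C. Proof of Lemma 8

Write $R=z_1w_1^T+z_2w_2^T$, which uses $d=2(m+n)$ real variables. For any $9d$ points $\zeta_j$, the numbers $\langle\zeta_j,QR\rangle$ are quadratic polynomials in these variables. By Warren's bound they take at most $(144e)^d<2^{9d}$ sign patterns. Hence the half-spaces $H_v=\{\zeta:\langle\zeta,v\rangle>0\}$, for $v\in\mathcal V$, form a family of VC dimension less than $9d$.

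By rotation invariance, the Gaussian measure of the symmetric difference of $H_v$ and $H_{v'}$ is the angle between $v$ and $v'$ divided by a straight angle. It is therefore at least $\|v-v'\|/4$. Applying Haussler's bound to a maximal $\varepsilon$-separated subset of $\mathcal V$ gives
$$
\log\mathcal N(\mathcal V,\varepsilon)\le c(m+n)\log(2/\varepsilon),\qquad0<\varepsilon\le1 .
$$
The entropy integral is at most $c\sqrt{m+n}$. Integrating the tail bound in Dudley's inequality proves the lemma. ∎
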